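# Tight bounds for the random Radon exchange algorithm in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** The Stiefel exchange algorithm computes a Chebyshev enclosure of $n$ points in $\mathbb{R}^d$ while storing only $d+1$ of them. It repeatedly takes a point outside the current enclosure and performs a Radon exchange. We determine its worst-case behavior when this point is chosen uniformly at random and $d$ is fixed. On every point set that satisfies the Haar condition, the expected number of exchanges is $O(\log^{d+1}n)$ and the expected running time is $O(n)$. For every $d\ge2$ there are point sets that need $\Omega(\log^{d+1}n)$ exchanges. For generic points, one random shuffle followed by a constant expected number of sequential passes also suffices. The same argument shows that, for every fixed $r$, the Random-Edge simplex algorithm takes $O(\log^r n)$ expected steps on every simple polytope with $n$ facets and dimension $n-r$. This matches a lower bound of Milatz and, to our knowledge, was known only for $r\le2$. The constants in our upper bounds are roughly doubly exponential in $d$ or $r$.

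**Keywords** Radon exchange · Enclosing hyperplanes · Separating hyperplanes · Random-Edge · Elemental subsets

**Mathematics Subject Classification (2020)** 52B55 · 90C05 · 68W20

## 1 Introduction

An optimal enclosing or separating hyperplane for a data set in $\mathbb{R}^d$ is determined by at most $d+1$ points. This suggests a method that needs almost no memory. Keep $d+1$ points, solve the problem for them, look for a data point that violates the solution, and exchange it for one of the stored points. For Chebyshev approximation this is Stiefel's algorithm [14], which is a form of the dual simplex method [12]. Veelaert showed that its steps are Radon exchanges, and used it to separate point sets [15].

The difficulty is to bound the number of exchanges. Veelaert obtained the estimate $O((d+1)\log n)$, and a running time of $O(n\log n)$ for fixed $d$, from an unproven assumption: an exchange is as likely as not to pass the median height of the elemental subsets that are higher than the current one. Simulations on random data supported this estimate [15, Section 7]. Randomized algorithms with a proven linear running time in fixed dimension are well known [3, 9, 13], but they rely on recursion or on weights. The exchange algorithm keeps no record of a point once it has been dropped.

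The same difficulty has been studied in linear programming. If the violating point is chosen uniformly at random, the exchange algorithm is the Random-Edge simplex algorithm on a polytope whose number of facets $n$ exceeds its dimension by a constant $r$, called the corank. Gärtner, Solymosi, Tschirschnitz, Valtr and Welzl settled the case $r=2$, with $\Theta(\log^2n)$ pivot steps in the worst case and linear running time [7]. Milatz extended their upper bound to abstract objective functions [10], and proved the lower bound $\Omega(\log^rn)$ for every fixed $r$ [11]. We know of no polylogarithmic upper bound for any $r\ge3$. The general upper bound of Gärtner and Kaibel is the number of vertices divided by about the square root of the dimension [6]. When $r$ is unrestricted, Random-Edge can take superpolynomially many steps [5].

The main contribution of this paper is the matching upper bound for every $r$. From any start, the expected number of exchanges is $O_r(\log^rn)$ and the expected number of inspected points is $O_r(n)$ (Theorem 1). The theorem applies to Random-Edge on simple polytopes of corank $r$. With $r=d+1$, it applies to Chebyshev enclosures and separations under the Haar condition, and to maximal margin separations of separable sets.

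We also show that random access to the data is unnecessary. If generic data are shuffled once and then read cyclically, the expected number of passes is bounded independently of $n$ (Theorem 2). For an adversarial order, in contrast, solving a planar linear program in $p$ passes requires $\Omega(n^{1/(2p)}/p^3)$ memory [1]. Finally, we show that the exponent $d+1$ is attained by enclosure problems for every $d\ge2$ (Theorem 3). Thus, with a random violating point, the worst-case number of exchanges has order $(\log n)^{d+1}$ rather than $(d+1)\log n$. Our results do not concern the rule that selects the largest residual.

As in the analyses for $r=2$, we divide the process into phases according to the number of violating points. The new ingredient is a provable substitute for the median assumption. We rank only those subsets that have few violators. A sampling argument of Clarkson and Shor [4] shows that there are not many of them. An induction shows that the algorithm keeps returning to them with freshly drawn points, and fresh points are unlikely to improve the rank only slightly.

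Section 2 defines exchange systems, and Section 3 counts bases with few violators. Sections 4 and 5 prove the main theorem. Section 6 treats sequential passes, and Section 7 gives the lower bound. Section 8 summarizes the time and space complexity.

## 2 Enclosures, separations and exchange systems

### 2.1 Exchange systems

We use only two properties of the exchange step. They are adapted from the axioms of LP-type problems [9].

**Definition 1** An *exchange system of order* $r\ge1$ consists of a set $H$ of $n\ge2$ elements and a family of subsets of size at most $r$, called *bases*. Each basis $B$ has a real *value* $w(B)$ and a set of *violators* $V(B)\subseteq H\setminus B$. We require:

- (E1) If $B'\cap V(B)=\emptyset$, then $w(B')\le w(B)$, with equality only if $V(B')=V(B)$.
- (E2) For every $h\in V(B)$ a basis $B*h\subseteq B\cup\{h\}$ is specified, with $w(B*h)>w(B)$.

The system is *generic* if distinct bases have distinct sets of violators.

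By (E1), a basis without violators has maximal value. We will often use (E1) in the form

$$w(B')>w(B)\quad\Longrightarrow\quad B'\cap V(B)\ne\emptyset. \tag{1}$$

Applying (E1) in both directions shows that $V(B)$ determines $w(B)$. It also shows that, for any $R\subseteq H$,

$$B,B'\subseteq R,\quad R\cap V(B)=R\cap V(B')=\emptyset\quad\Longrightarrow\quad V(B)=V(B'). \tag{2}$$

### 2.2 Examples

*Chebyshev enclosure.* Let $H\subset\mathbb{R}^d$ satisfy the Haar condition, that is, the projections of any $d$ points along the last coordinate axis are affinely independent. The bases are the elemental subsets $E$, which have $d+1$ points. Each $E$ has a unique enclosure between two parallel non-vertical hyperplanes at minimal vertical distance $2\epsilon(E)$. Its points lie on these hyperplanes according to the Radon partition of their projections [15, Theorem 1 and Lemma 2].

Let $w(E)$ be the height $\epsilon(E)$, and let $V(E)$ consist of the points outside the enclosure. If $E'$ lies in the enclosure of $E$, then $\epsilon(E')\le\epsilon(E)$. In case of equality the two enclosures coincide, by uniqueness. This gives (E1). The Radon exchange adds a violator on the side where it lies, and drops the point whose removal restores a Radon partition. It increases the height [15, Lemmas 3 and 4], which gives (E2).

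*Chebyshev separation.* Let $H=S^+\cup S^-$ satisfy the Haar condition. The bases are the elemental subsets whose two classes project to a Radon partition. They exist when the projected convex hulls of $S^+$ and $S^-$ intersect [15, Theorem 6]. The value of a basis is minus its optimal vertical separation. Its violators are the points on the wrong side of the supporting hyperplane of their class. The same arguments give (E1) and (E2).

*Maximal margin separation.* Let $S^+$ and $S^-$ be strictly separable. The bases are the sets of at most $d+1$ points that meet both classes. The value is minus the margin, and the violators are again the points on the wrong side of their supporting hyperplane. Uniqueness of the maximal margin separation gives (E1), and shows that adding a violator reduces the margin.

The orthogonal projections of the positive and negative support vectors onto the separating hyperplane have intersecting convex hulls. By [15, Theorem 5], a form of Kirchberger's Theorem, at most $d+1$ of them already have this property. These determine the same margin, which gives (E2).

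*Simple polytopes.* Let $H$ be the set of $n$ facets of a simple polytope of dimension $n-r$. Let $w$ be an injective function on its vertices with exactly one local maximum on each non-empty face. A generic linear function is an example. Identify a vertex with the set $B$ of the $r$ facets that do not contain it. Each other facet $h$ is left by exactly one edge at this vertex. If that edge increases $w$, put $h$ in $V(B)$ and let $B*h$ be its other endpoint.

The vertex $B$ is a local maximum, and hence the maximum, of the face formed by intersecting the facets in $V(B)$. This face contains every vertex $B'$ with $B'\cap V(B)=\emptyset$, which proves (E1).

### 2.3 The random exchange algorithm

**Random exchange algorithm.**

*Input:* An exchange system and an initial basis $B$.

*Output:* A basis without violators.

1. Draw $h$ uniformly from $H$, independently of all earlier draws.
2. If $h\in V(B)$, replace $B$ by $B*h$.
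3. After every $n$ draws, scan $H$ and return $B$ if it has no violators.
4. Continue with step 1.

The element that enters at an exchange is uniformly distributed over $V(B)$. On a simple polytope the exchanges are therefore exactly the steps of Random-Edge.

In Section 6 we will need to skip some draws, so we analyze a slightly more general process.

**Definition 2** Let $X_1,X_2,\ldots$ be independent uniform elements of $H$. A *run with tolerance* $k_0\ge0$ is a sequence of bases $B_0,B_1,\ldots$, where $B_0$ is fixed and $B_t$ is a function of $X_1,\ldots,X_t$, such that:

- (R1) Either $B_t=B_{t-1}$, or $X_t\in V(B_{t-1})$ and $B_t=B_{t-1}*X_t$. In the second case step $t$ is an *exchange*.
- (R2) Whenever $|V(B_{t-1})|>k_0$, the probability of an exchange at step $t$, given the earlier draws, is at least $|V(B_{t-1})|/(4n)$.

The random exchange algorithm produces a run with tolerance $0$. Given the first $s$ draws of any run, the sequence $B_s,B_{s+1},\ldots$ is a run with the same tolerance. We call it the run *restarted at* $s$.

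## 3 Bases with few violators

Both lemmas in this section use the technique of Clarkson and Shor [4]. The first is well known for linear and LP-type problems [2, 8].

**Lemma 1** *In a generic exchange system of order $r$, at most $e(k+1)^r$ bases have at most $k$ violators, for every integer $k\ge1$.*

*Proof* Put each element in a set $R$ independently with probability $q=1/(k+1)$. By (2), at most one basis satisfies $B\subseteq R$ and $R\cap V(B)=\emptyset$. A basis with at most $k$ violators does so with probability at least $q^r(1-q)^k\ge q^r/e$. □

The second lemma does not require genericity. Fix $F\subseteq H$ and a number $K$. We say that a collection of draws *spans* a set $W$ if $|W|\le K$ and $W=V(B)$ for some basis $B\supseteq F$ whose elements outside $F$ all occur among these draws. The *value* of $W$ is $w(B)$, which does not depend on the choice of $B$.

**Lemma 2** *If $LK\ge n$, the expected number of sets spanned by $L$ independent uniform draws is at most $2(2LK/n)^r$.*

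*Proof* Let $N$ be the number of spanned sets. Keep each draw independently with probability $q=n/(2LK)$, and let $N'$ be the number of sets spanned by the kept draws. At most $r$ draws are needed to span a set, so $\mathbb{E}N'\ge q^r\,\mathbb{E}N$.

By (2), at most one of the sets counted by $N'$ contains no kept draw. Suppose that a counted set $W=V(B)$ contains the kept draw $X_i$. Since $B\cap V(B)=\emptyset$, the other kept draws also span $W$. The family spanned by those other draws has at most $N'$ members. It is independent of $X_i$ and of the decision to keep $X_i$. Hence, for each $i$, the expected number of such sets $W$ is at most $q(K/n)\,\mathbb{E}N'$. Summing over $i$ gives

$$\mathbb{E}N'\le1+\frac{qLK}{n}\,\mathbb{E}N'=1+\tfrac12\,\mathbb{E}N'.$$

Thus $\mathbb{E}N'\le2$ and $\mathbb{E}N\le2q^{-r}$. □

## 4 The number of draws

We use induction on the number of elements of the basis that are free to change. For a run, a set $F\subseteq B_0$ and a real number $k>0$, define

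$$\tau(F,k):=\min\{t\ge0:\ F\not\subseteq B_t\ \text{ or }\ |V(B_t)|\le k\}.$$

For a fixed order $r$, let

$$c_0:=4,\qquad c_j:=(128\,r\,c_{j-1})^{2r+1}\quad(1\le j\le r).$$

**Lemma 3** *Consider a run with tolerance $k_0$, and let $F\subseteq B_0$ satisfy $|F|\ge r-j$, where $0\le j\le r$. For every $k>0$ with $k\ge k_0$,*

$$\mathbb{E}\,\tau(F,k)\le c_j\,\frac nk.$$

*Proof* If $j=0$, then $F=B_0$ and the first exchange removes an element of $F$. The bound follows from (R2).

Let $j\ge1$, and write $c=c_{j-1}$ and $\tau=\tau(F,k)$. We may assume $k<n$, since otherwise $\tau=0$. We first treat the case

$$|V(B_0)|\le2k. \tag{3}$$

Put $U=V(B_0)$. This set is disjoint from $F$. By (1), every basis of the run other than $B_0$ contains an element of $U$. Define

$$L_1=\Bigl\lceil\frac{8rcn}{k}\Bigr\rceil,\qquad L_2=\Bigl\lfloor\frac{n}{16k}\Bigr\rfloor,\qquad L=L_1+L_2,\qquad K=128\,rck.$$

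Then $L\le10rcn/k$ and $1\le LK/n\le1280\,r^2c^2$.

For $Y\subseteq\mathbb{R}$, let $M(Y)$ be the expected number of sets with value in $Y$ that are spanned by $L$ independent draws, for these $F$ and $K$. This defines a measure with finite support. By Lemma 2,

$$M(\mathbb{R})\le\Lambda:=2\,(2560\,r^2c^2)^r.$$

We define the *rank* of a basis $B$ as $M\bigl((w(B),\infty)\bigr)$. It lies between $0$ and $\Lambda$ and never increases during the run.

Divide the draws into consecutive windows of length $L$. Consider a window $X_{s+1},\ldots,X_{s+L}$, and condition on earlier draws for which $s<\tau$. Write $s'=s+L_1$. We exclude four events, each of conditional probability at most $1/8$.

(a) *For some $g\in B_s\setminus F$, the run restarted at $s$ has $\tau(F\cup\{g\},k)>L_1$.* By induction and Markov's inequality, this has probability at most $rcn/(kL_1)\le1/8$. If $B_s=F$, we exclude instead the event that the first $L_1$ draws cause no exchange. By (R2), its probability is at most $4n/(kL_1)\le1/8$.

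(b) *One of the last $L_2$ draws belongs to $U$.* By (3), this has probability at most $2kL_2/n\le1/8$.

(c) *We have $F\subseteq B_{s'}$, and for some $g\in B_{s'}\setminus F$ the run restarted at $s'$ has $\tau(F\cup\{g\},K)>L_2$.* By induction, this has probability at most $rcn/(K(L_2+1))\le1/8$.

(d) *The window spans a set whose value lies in*

$$Y=\bigl\{y>w(B_s):\ M\bigl((w(B_s),y]\bigr)<1/8\bigr\}.$$

The window is independent of the earlier draws, so this has probability at most $M(Y)\le1/8$.

Call the window *good* if none of these events occurs. Its conditional probability of being good is at least $1/2$. We claim that in a good window either $\tau\le s+L$, or the rank drops by at least $1/8$.

Suppose that $\tau>s+L$. Then all bases in the window contain $F$ and have more than $k$ violators. Since (a) does not occur, an exchange has taken place by time $s'$, and every element of $B_s\setminus F$ has been dropped at least once. A dropped element can return only by being drawn. Therefore

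$$w(B_t)>w(B_s),\qquad B_t\subseteq F\cup\{X_{s+1},\ldots,X_{s+L}\}\qquad(s'\le t\le s+L). \tag{4}$$

The sets $B_t\cap U$ are non-empty for these $t$. Since (b) does not occur, they form a decreasing sequence. Hence a single element $g\in U$ belongs to all these bases. Since (c) does not occur, one of these bases, say $B_t$, has at most $K$ violators. By (4), the window spans $V(B_t)$. Since (d) does not occur, $M\bigl((w(B_s),w(B_t)]\bigr)\ge1/8$. This proves the claim.

At most $8\Lambda+1$ good windows can therefore begin before $\tau$. The expected number of all windows that begin before $\tau$ is at most $2(8\Lambda+1)\le18\Lambda$. Under assumption (3) we obtain

$$\mathbb{E}\tau\le18\Lambda L\le360\,rc\,(2560\,r^2c^2)^r\,\frac nk. \tag{5}$$

For an arbitrary $B_0$, consider the times $\tau(F,2^ik)$, which are zero once $2^ik\ge n$. At time $\tau(F,2^{i+1}k)$ there are two possibilities. If $F$ is no longer contained in the basis, then $\tau(F,2^ik)$ has been reached as well. Otherwise the restarted run satisfies (3) with $2^ik$ in place of $k$. Summing (5) over $i\ge0$ gives

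$$\mathbb{E}\tau\le720\,rc\,(2560\,r^2c^2)^r\,\frac nk\le(128\,rc)^{2r+1}\,\frac nk.\qquad\square$$

## 5 The number of exchanges

Once a basis with $k$ violators has been visited, Lemma 3 shows that this number is halved after $O_r(n/k)$ expected draws. Only a constant expected number of these draws belong to the $k$ violators. Between two such draws, one element must stay in the basis. This leads to a second induction, which loses one logarithmic factor at each level.

For $F\subseteq B_0$, let $Z(F)$ count the exchanges at steps $t\le n$ for which $F$ is contained in all of $B_0,\ldots,B_{t-1}$. Put $b_0:=1$ and $b_j:=6rc_jb_{j-1}$.

**Lemma 4** *Consider a run with tolerance $k_0$, and let $\lambda=k_0+\log_2(2n)$. If $F\subseteq B_0$ and $|F|\ge r-j$, where $0\le j\le r$, then $\mathbb{E}Z(F)\le b_j\lambda^j$.*

*Proof* For $j=0$ we have $Z(F)\le1$. Let $j\ge1$, put $k=\max(k_0,1)$, and let $p\ge0$ be the least integer with $2^pk\ge n$. Then $p\le\log_2(2n)$. The times $\tau_i=\tau(F,2^ik)$ satisfy $0=\tau_p\le\cdots\le\tau_0$.

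For $1\le i\le p$, *phase* $i$ consists of the steps $\tau_i<t\le\tau_{i-1}$. Phase $0$ consists of the steps $\tau_0<t\le n$ for which $F$ is contained in $B_0,\ldots,B_{t-1}$. Every exchange counted by $Z(F)$ belongs to a phase. Let $U_i=V(B_{\tau_i})$. If phase $i$ is non-empty, then $|U_i|\le2^ik$ and $U_i\cap F=\emptyset$.

Call a step $t$ of phase $i$ *marked* if $X_t\in U_i$. The phase of a step is determined before its draw. By Lemma 3, the expected number of marked steps in phase $i\ge1$ is at most

$$\frac{2^ik}{n}\,\mathbb{E}\tau_{i-1}\le2c_j.$$

In phase $0$ it is at most $k$. The expected total is at most $2c_jp+k\le3c_j\lambda$.

The first exchange of a phase is marked. Consider an unmarked exchange at a step $t$ of phase $i$ that is counted by $Z(F)$. Let $s<t$ be the last marked step before it. By (1), the basis $B_{t-1}$ contains some $g\in U_i$. No element of $U_i$ was drawn in steps $s+1,\ldots,t$, so $g$ belongs to all of $B_s,\ldots,B_{t-1}$. The exchange is therefore counted by $Z(F\cup\{g\})$ for the run restarted at $s$.

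Thus each marked step $s$ accounts for at most one exchange of its own, and for at most $r$ quantities $Z(F\cup\{g\})$ with $g\in B_s\setminus F$. By induction, each of these has expectation at most $b_{j-1}\lambda^{j-1}$, given the first $s$ draws. Hence

$$\mathbb{E}Z(F)\le3c_j\lambda\,\bigl(1+rb_{j-1}\lambda^{j-1}\bigr)\le b_j\lambda^j.\qquad\square$$

We can now prove the main result.

**Theorem 1** *For every exchange system of order $r$ on $n$ elements and every initial basis, the random exchange algorithm has the following properties.*

(a) *For every $\alpha>0$, it reaches a basis with at most $\alpha n$ violators after at most $c_r/\alpha$ draws in expectation.*

(b) *It reaches a basis without violators after at most $c_rn$ draws in expectation.*

(c) *Its expected number of exchanges is at most $(1+c_r)\,b_r\log_2^r(2n)$.*

*Proof* Part (a) is Lemma 3 with $F=\emptyset$ and $k=\alpha n$. Part (b) follows by letting $k$ increase to $1$. For (c), divide the draws into blocks of length $n$. By (b), the expected number of blocks that begin at a basis with violators is at most $1+c_r$. By Lemma 4, each such block has at most $b_r\log_2^r(2n)$ expected exchanges, given the earlier draws. □

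**Corollary 1** *Fix $r$. On every simple polytope with $n$ facets and dimension $n-r$, and from every vertex, Random-Edge takes $O(\log^rn)$ expected steps. This holds for every injective objective function with one local maximum on each non-empty face, and in particular for every generic linear function.*

Milatz constructed linear programs of corank $r$ on which Random-Edge takes $\Omega(\log^rn)$ expected steps [11]. The worst case is therefore $\Theta(\log^rn)$ for every fixed $r$.

## 6 Reading the data in a fixed order

A large data set is usually read sequentially. The *cyclic exchange algorithm* reads $H$ repeatedly in one fixed order, and performs an exchange whenever it meets a violator. It stops after $n$ consecutive elements without an exchange.

Even if the order is random, later passes provide no new randomness. We get around this by applying the previous results in advance to every possible exit from a basis with few violators. In this section the system is generic, the order is uniformly random, and the initial basis $B_0$ is fixed. The letter $C$ denotes positive constants that depend only on $r$. We may assume $n\ge12$.

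A *start* is a pair $s=(B,h)$ with $h\in V(B)$. The elements that follow $h$ cyclically form a uniformly random ordering of $H\setminus\{h\}$. The first occurrences of these elements in an infinite sequence of independent uniform draws have the same distribution. On an enlarged probability space, we can therefore attach to each start a sequence $X_1,X_2,\ldots$ of independent uniform draws whose first occurrences, disregarding $h$, follow the cyclic order after $h$. We do not need the sequences of different starts to be independent.

Let $m=\lceil n/4\rceil$. The *segment* of $s$ begins at $B*h$ and processes $X_1,\ldots,X_m$, skipping $h$ and all repetitions. It is defined whether or not the algorithm visits $B$. If the algorithm does exchange $h$ into $B$, then its next steps are exactly those of the segment. We also introduce an initial start $s_0$. Its segment begins at $B_0$ and follows the order from the beginning, with no element $h$ to skip.

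Let $\kappa(s)$ be the least number of violators of a basis in the segment of $s$, and let $z(s)$ be the number of exchanges in the segment.

**Lemma 5** *For every start $s$ and every $k\ge0$,*

$$\Pr[\kappa(s)>k]\le Ce^{-k/C},\qquad \mathbb{E}\,z(s)^2\le C\log^{2r}n.$$

*Proof* Call a basis *depleted at time* $t$ if more than three quarters of its violators belong to $\{h,X_1,\ldots,X_t\}$, where $h$ is omitted for $s_0$. Fix a basis with $i$ violators, and let $J$ be the number of the first $m$ draws that violate it. Since $m\le n/3$, we have $\mathbb{E}2^J=(1+i/n)^m\le e^{i/3}$. The basis is therefore depleted at time $m$ with probability at most

$$\Pr[J>3i/4-1]\le2e^{i/3}2^{-3i/4}\le2e^{-i/6}.$$

Let $D_k$ be the event that some basis with more than $k$ violators is depleted at time $m$. By Lemma 1,

$$\Pr[D_k]\le\sum_{i>k}2e(i+1)^re^{-i/6}\le Ce^{-k/7}.$$

Now follow the segment until time $m$, or until the current basis is depleted and has more than $k$ violators, whichever comes first. From then on, skip no draws. This process is a run with tolerance $k$, and outside $D_k$ it agrees with the whole segment.

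For the first bound we may assume $1\le k\le n$. By Lemma 3, each block of $\lceil2c_rn/k\rceil$ steps of this run reaches a basis with at most $k$ violators with conditional probability at least $1/2$. Hence

$$\Pr[\kappa(s)>k]\le\Pr[D_k]+2^{-\lfloor k/(12c_r)\rfloor}\le Ce^{-k/C}.$$

For the second bound take $k=14\ln n$. Let $z'$ be the number of exchanges in the first $m$ steps of the run. By Lemma 4, at any time the conditional expectation of the number of these exchanges still to come is at most $\beta=C\log^rn$. Counting pairs of exchanges gives $\mathbb{E}(z')^2\le\beta+2\beta^2$. Outside $D_k$ we have $z(s)=z'$. The event $D_k$ contributes at most $n^2\Pr[D_k]\le C$. □

**Theorem 2** *Consider a generic exchange system of order $r$ whose elements are put in a uniformly random order, independently of the initial basis. The cyclic exchange algorithm makes $O_r(1)$ passes and $O_r(\log^rn)$ exchanges in expectation.*

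*Proof* We follow the algorithm by a chain of starts $s_0,s_1,\ldots$. If $\kappa(s_i)=0$, the chain ends. Otherwise, let $B$ be the first basis in the segment of $s_i$ with $\kappa(s_i)$ violators. Let $h$ be the element at which the algorithm leaves $B$, and put $s_{i+1}=(B,h)$. The starts in the chain are distinct, because the value increases. Each $s_i$ accounts for at most $m+n\le2n$ elements read and at most $1+z(s_i)$ exchanges.

Give $(B,h)$ the *level* $\lfloor\log_2|V(B)|\rfloor$, and give $s_0$ the level $-1$. For $\ell\ge0$, Lemma 1 shows that there are at most $C2^{(r+1)\ell}$ starts of level at most $\ell$. Let $u_\ell$ be the number of starts of level $\ell$ in the chain.

Consider a maximal block of consecutive starts in the chain whose levels are at least $\ell$. Every member of the block except the last has $\kappa\ge2^\ell$. So does the start just before the block, whose level is less than $\ell$. Therefore $u_\ell$ is at most the number of starts of level at most $\ell$ with $\kappa\ge2^\ell$. By Lemma 5,

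$$\mathbb{E}u_\ell\le C\,2^{(r+1)\ell}\exp(-2^\ell/C).$$

The sum over $\ell$ converges, which bounds the expected number of passes.

By the Cauchy–Schwarz inequality, the expected number of exchanges accounted for at level $\ell$ is at most

$$(\mathbb{E}u_\ell)^{1/2}\Bigl(\sum_{s\text{ of level }\ell}\mathbb{E}\,(1+z(s))^2\Bigr)^{1/2}\le C\,2^{(r+1)\ell}\exp(-2^\ell/C)\,\log^rn.$$

We sum over $\ell$ and add $\mathbb{E}z(s_0)\le C\log^rn$. □

The enclosure system is generic if no point outside an elemental subset lies on one of its enclosing hyperplanes. This condition and the Haar condition hold almost surely for independent points from any distribution with a density. Such points already come in random order, so Theorem 2 applies to them with a randomly chosen initial elemental subset.

## 7 Point sets that need many exchanges

An enclosure problem in $\mathbb{R}^d$ is a special kind of linear program in $d+1$ variables, so the lower bound of [11] does not directly give the exponent $d+1$. We give a separate construction that fits this special form.

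A *grid program of order* $r$ minimizes $\langle c,x\rangle$ over $x\in\mathbb{R}^r$, subject to constraints $\langle a_h,x\rangle\ge\beta_h$ that are divided into $r$ classes. A *transversal* contains one constraint from each class. We require:

- (G1) The vectors $a_h$ of every transversal are linearly independent, and $c$ is a combination of them with positive coefficients.
- (G2) At the point $x_B$ where the constraints of a transversal $B$ are tight, no other constraint is tight.
- (G3) Some vector $o$ satisfies $\langle a_h,o\rangle>0$ for all $h$.

The bases are the transversals, with value $\langle c,x_B\rangle$. A constraint violated at $x_B$ is exchanged for the member of its own class. By (G1), the point $x_B$ is the unique optimum for the constraints of $B$, and an exchange increases the value. So we obtain an exchange system.

We add a class in such a way that every old exchange makes the search in the new class begin again. Take a grid program with $n\ge2$ constraints and at least one possible exchange. Let $\pi$ be a linear map such that every exchange changes $\pi(x_B)$. Let $\rho$ be the least squared distance between distinct points of the form $\pi(x_B)$. For each such point $z$, add a *cluster* of $n^2$ constraints on a new variable $y$:

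$$y\ge2\langle z,\pi(x)\rangle-\|z\|^2+\theta_{z,i},\qquad 0<\theta_{z,1}<\cdots<\theta_{z,n^2}<\rho. \tag{6}$$

All clusters together form the new class. The new objective is $\langle c,x\rangle+\gamma y$.

**Lemma 6** *For generic $\theta_{z,i}$ and small $\gamma>0$, this is a grid program of order $r+1$ with at most $n+n^{r+2}$ constraints. If the random exchange algorithm makes $T$ expected exchanges from $B_0$ in the old program, then it makes at least $T\ln n/(4e)$ from any extension of $B_0$ in the new one.*

*Proof* We have

$$(c,\gamma)=\gamma\,(-2\pi^Tz,1)+(c+2\gamma\pi^Tz,0).$$

For small $\gamma$, the vector $c+2\gamma\pi^Tz$ is still a positive combination for every old transversal. This proves (G1). Generic shifts give (G2). Extending $o$ by a large last coordinate gives (G3). The bound on the size follows because there are at most $n^r$ old transversals.

The old constraints do not involve $y$, so the draws from the old classes reproduce the old process. The right side of (6) equals

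$$\|\pi(x)\|^2-\|\pi(x)-z\|^2+\theta_{z,i}.$$

Hence, when $\pi(x)=z$, every constraint in cluster $z$ is stronger than every constraint in the other clusters.

Condition on the sequence of old draws. The new draws form independent gaps before and between them. A gap contains at least $g$ draws from a given cluster with probability $(1+1/n)^{-g}$.

Consider an old exchange that moves $\pi(x)$ from $z'$ to $z$. With probability at least $1/2$, the preceding gap contains a draw from cluster $z'$. In that case the basis holds a member of cluster $z'$ at the time of the exchange. Independently, with probability at least $1/e$, the following gap contains at least $n$ draws from cluster $z$.

If both events occur, each strict record among the indices of the first $n$ of these draws causes an exchange. The indices are independent and uniform in $\{1,\ldots,n^2\}$, so they are distinct with probability at least $1/2$. The expected number of strict records is therefore at least $\frac12\sum_{i\le n}1/i\ge\frac12\ln n$. Summing over the old exchanges proves the lemma. □

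**Theorem 3** *Fix $d\ge2$. For every sufficiently large $n$ there are $n$ points in $\mathbb{R}^d$ satisfying the Haar condition, and an initial elemental subset, for which the random exchange algorithm for the enclosure problem makes $\Omega(\log^{d+1}n)$ Radon exchanges in expectation.*

*Proof* Begin with the program that minimizes $x$ subject to $x\ge i$ for $i=1,\ldots,N$. From the constraint $x\ge1$, the expected number of exchanges is $\sum_{i<N}1/i\ge\ln N$. Apply Lemma 6 with $\pi$ the identity until the order is $d$.

Scale the constraints and the objective so that $\langle a_h,o\rangle=\langle c,o\rangle=1$. Write $x=uo+a$ with $a\in c^\perp$, and identify $c^\perp$ with $\mathbb{R}^{d-1}$. The objective becomes $u$, and the constraints take the form $u+\langle a,\xi_h\rangle\ge\beta_h$. They say that the *upper points* $(\xi_h,\beta_h)\in\mathbb{R}^d$ lie on or below the graph of $\xi\mapsto u+\langle a,\xi\rangle$.

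Two consecutive bases share $d-1\ge1$ tight constraints. If their slopes $a$ were equal, their values $u$ would be equal too. Hence every exchange changes $a$, and we may apply Lemma 6 once more with $\pi(x)=a$. Substitute $v=-\gamma y-R$, where $R$ is a large constant. The constraints (6) then say that the *lower points*

$$\bigl(2\gamma z,\ \gamma(\|z\|^2-\theta_{z,i})-R\bigr)$$

lie on or above the graph of $\xi\mapsto v+\langle a,\xi\rangle$. Up to an additive constant, the objective is $u-v$.

A transversal now consists of $d$ upper points and one lower point. Condition (G1) says that the projection of the lower point is interior to the simplex spanned by the projections of the upper points. This is a Radon partition. For large $R$ we have $u>v$, so the two graphs are the enclosing hyperplanes of the transversal.

There are finitely many transversals. We can therefore take $R$ so large that, for each of them, all upper points are strictly above the lower hyperplane and all lower points are strictly below the upper hyperplane. The violators in the enclosure problem are then exactly those of the grid program. For large $R$, points near $(0,-R/2)$ lie strictly inside all these enclosures. We may add any number of such points without changing the distribution of the sequence of exchanges.

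By (G1) and (G2), all of this survives a small perturbation of the points, and we choose one that gives the Haar condition. Replacing a point of a transversal by a violator from the same class again gives a Radon partition, so it is the Radon exchange.

The expected number of exchanges is at least $(\ln N)^{d+1}/(4e)^d$. The construction uses at most $N^A$ points, where $A$ depends only on $d$. We take $N=\lfloor n^{1/A}\rfloor$ and add interior points to reach a total of $n$. □

## 8 Time and space complexity

For the enclosure problem, testing a point takes $O(d)$ arithmetic operations and a Radon exchange takes $O(d^3)$ [15, Section 7]. Apart from the input, the algorithm stores $O(d^2)$ numbers and a counter. By Theorem 1, for fixed $d$ its expected running time is $O(n)$ on every point set that satisfies the Haar condition. This removes both the median assumption and the factor $\log n$ from the estimate in [15], at the price of a much larger dependence on $d$. By Theorems 1 and 3, the worst-case expected number of exchanges is $\Theta(\log^{d+1}n)$ for every fixed $d\ge2$.

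The upper bounds also hold for the two separation problems of Section 2.2, once an initial basis is given. For maximal margin separation, any pair of points from opposite classes is a basis.

The recurrences for $c_j$ and $b_j$ give constants of size $\exp(\exp(O(r\log r)))$. Our bounds thus describe the growth in $n$, and do not explain the small iteration counts observed in moderate dimensions.

## 9 Conclusion

In fixed dimension, an exchange algorithm that remembers only its current support set runs in linear expected time, provided that it examines the points at random. For generic data a single shuffle is enough. The worst-case expected number of exchanges has order $\log^rn$ on simple polytopes of corank $r$, and order $\log^{d+1}n$ for Chebyshev enclosures in $\mathbb{R}^d$ with $d\ge2$.

The main remaining question is the dependence on the dimension. Our upper bounds use no geometry beyond (E1) and (E2), and we do not know whether a singly exponential constant holds for linear programs. We also do not know whether the exponent $d+1$ is attained for maximal margin separation.
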